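\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ME}{\mathcal M_{\mathrm E}}
\newcommand{\MI}{\mathcal M_{\mathrm I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Near}{Near}
\DeclareMathOperator{\tr}{tr}

\title{When Fr\'echet Means Commute with Projection\\ in Projected Normal Models}
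\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a Gaussian vector with mean $\mu$ and positive-definite covariance $\Sigma$ be projected to its nearest point on a closed connected smooth submanifold $M\subset\R^d$ that lies in no hyperplane. We ask when the projection of $\mu$ is a Fr\'echet mean of the projected vector for almost every $\mu\in\R^d$, with $\Sigma$ held fixed. For the extrinsic mean we give a complete classification: this happens if and only if $M$ is a product of isoparametric submanifolds and their focal manifolds, and the noise is isotropic on each factor. For the intrinsic mean we prove that the same condition is necessary. It is sufficient on products of spheres, and in general it is equivalent to the vanishing of the leading small-noise bias. For both means, the only admissible hypersurface is therefore the round sphere, and the only admissible torus is a product of round circles. On recursively curved tori we compute the leading bias for isotropic noise explicitly.
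\end{abstract}

\section{INTRODUCTION}

A projected normal variable $Y=\pr(Z)$ is obtained by sending a Gaussian vector $Z\sim\mathcal N_d(\mu,\Sigma)$ to the nearest point of a submanifold $M\subset\R^d$. Such models are standard on circles and spheres \citep{MardiaJupp2000} and on flat tori \citep{Mastrantonio2018,Kato2025}. \citet{BiswasPersson2026} recently developed them on recursively curved tori $F_n(\T^n)\subset\R^{n+1}$, together with Fr\'echet statistics for the curved metric. The variable $Y$ is also the least-squares estimator of a Gaussian mean under the possibly misspecified constraint $\mu\in M$.

The model has two natural centers. One is the projected ambient mean $\pr(\mu)$, which is usually the quantity of interest. The other is the Fr\'echet mean of $Y$, which is what averaging a sample on $M$ estimates \citep{BP2003}. When the two differ, a larger sample does not remove the discrepancy. This paper studies the pairs $(M,\Sigma)$ for which they agree.

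\paragraph{RELATED WORK.}
The closest result is due to \citet[Theorem~2.6]{FPV2024}. They show that the intrinsic mean commutes with projection onto $\mathbb S^2$ when $\Sigma$ is scalar, and they observe that this can fail for other covariances. \citet{BiswasPersson2026} show that the empirical Fr\'echet mean on a curved torus converges to the population mean when the latter is unique, but they do not relate it to $\mu$. Symmetry gives unbiasedness in some related problems, such as the averaging of estimated eigenspaces \citep{Fan2019}. Curvature is known to create bias of order $\sigma^2$ in template estimation on quotient spaces \citep{Miolane2017}, and tension fields appear in the small-noise expansions of \citet{ButlerLevit2007}.

The geometry that we need is the theory of isoparametric submanifolds \citep{Terng1985,PalaisTerng1988,HPT1988}. In particular, we use the theorem of \citet{HOT1991}, which identifies these submanifolds and their focal manifolds as the submanifolds with constant principal curvatures.

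\paragraph{Gap and positioning.}
Symmetry arguments provide examples, but they cannot show that there are no others. Small-noise expansions provide obstructions, but they leave open the possibility that the bias cancels at the noise level actually present. We show that a single fixed covariance already forces the geometry. We assume no symmetry or convexity of $M$, and we allow every dimension and codimension.

There are \textit{four results}. \textit{First}, we classify the pairs $(M,\Sigma)$, with $M$ closed and connected, for which the extrinsic mean commutes with projection (Theorem~\ref{thm:ext}). The list includes inhomogeneous manifolds. \textit{Second}, we prove that the intrinsic mean can commute with projection only for pairs on the same list, and that it does so on products of spheres (Theorem~\ref{thm:int}). \textit{Third}, we show that the listed pairs are exactly those whose intrinsic bias has no term of order $\sigma^2$ (Theorem~\ref{thm:small}). \textit{Fourth}, we deduce a complete answer for both means on hypersurfaces and on tori (Corollary~\ref{cor:tori}).

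\section{NORMAL FIBERS AND CONSTANT PRINCIPAL CURVATURES}

Throughout, $M\subset\R^d$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $n\ge1$, and $\eps\sim\mathcal N_d(0,\Sigma)$ with $\Sigma\succ0$. We assume that $M$ is \emph{full}, that is, contained in no hyperplane. This loses nothing: otherwise one replaces $\R^d$ by the affine hull of $M$, and $Z$ by its orthogonal projection onto that hull.

\subsection{Nearest points and horizontal curves}

Write $\nu_pM$ for the normal space at $p$ and $\Pi_p$ for the orthogonal projection onto $T_pM$, and put $\Sigma_p=\Pi_p\Sigma|_{T_pM}$. For $\xi\in\nu_pM$, the shape operator $A_\xi$ is the Hessian at $p$ of the height function $q\mapsto\ip{\xi}{q}$ on $M$.

Let $\Near(x)$ be the set of points of $M$ nearest to $x$. When it has one element, we call that element $\pr(x)$. Define
\[
\Omega=\{p+t(x-p):x\in\R^d,\ p\in\Near(x),\ 0\le t<1\}.
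\]
This is a connected open neighborhood of $M$ whose complement is Lebesgue-null. The map $\pr$ is smooth on $\Omega$, and at $x=p+\xi\in\Omega$ with $p=\pr(x)$,
\begin{equation}
D\pr(x)=(I-A_\xi)^{-1}\Pi_p,\qquad I-A_\xi\succ0;
\label{eq:dpr}
\end{equation}
see \citet{DudekHolly1994} and \citet{HendriksLandsman2007}. Moreover $\pr=\nabla\varphi$ on $\Omega$, where
\[
\varphi(x)=\max_{q\in M}\bigl(\ip xq-\tfrac12|q|^2\bigr)
\]
is convex and Lipschitz.

A normal field $\xi(s)$ along a piecewise smooth curve $c(s)$ in $M$ is \emph{parallel} if $\xi'(s)$ is tangent to $M$. In that case $\xi'=-A_\xi c'$, and we call $x(s)=c(s)+\xi(s)$ a \emph{horizontal curve}. It satisfies
\begin{equation}
x'=(I-A_\xi)c'\in T_cM .
\label{eq:horizontal}
\end{equation}
Horizontal curves are not required to stay in $\Omega$.

\subsection{Matched pairs}

The submanifold $M$ has \emph{constant principal curvatures} if the eigenvalues of $A_{\xi(s)}$ are constant for every parallel normal field along every curve. If its normal bundle is also flat, it is \emph{isoparametric}. Moving an isoparametric submanifold along a parallel normal field gives another submanifold, which is called \emph{focal} if the dimension drops. By \citet{HOT1991}, $M$ has constant principal curvatures exactly when it is isoparametric or focal.

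\begin{definition}
The pair $(M,\Sigma)$ is \emph{matched} if there is an orthogonal decomposition $\R^d=V_1\oplus\dots\oplus V_k$ such that
\begin{enumerate}
\item $M=M_1\times\dots\times M_k$, where each $M_j\subset V_j$ has constant principal curvatures;
\item the $V_j$-component of $\eps$ has covariance $\sigma_j^2I$ for some $\sigma_j>0$.
\end{enumerate}
The covariances between different components are unrestricted.
\end{definition}

The irreducible factors are orbits of isotropy representations of symmetric spaces, isoparametric hypersurfaces of spheres, or focal manifolds of the latter \citep{Thorbergsson1991}. The first group contains the classical sample spaces of directional statistics in their usual embeddings: spheres, Stiefel manifolds, rotation groups, Grassmannians, flag manifolds and planar shape spaces. The other two contain the inhomogeneous examples of \citet{FKM1981}.

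\section{FR\'ECHET MEANS OF THE PROJECTED GAUSSIAN}

Let $Y=\pr(\mu+\eps)$, and let $d_M$ be the geodesic distance on $M$. The extrinsic and intrinsic mean sets are
\[
\ME(\mu,\Sigma)=\argmin_{q\in M}\E|q-Y|^2=\Near(\E Y),
\qquad
\MI(\mu,\Sigma)=\argmin_{q\in M}\E\,d_M^2(q,Y).
\]
For a fixed pair $(M,\Sigma)$, we say that a mean \emph{commutes with projection} if $\pr(\mu)$ belongs to the corresponding mean set for almost every $\mu\in\R^d$.

\subsection{The extrinsic mean}

\begin{theorem}
\label{thm:ext}
Fix $M$ and $\Sigma$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\pr(\mu)\in\ME(\mu,\Sigma)$ for almost every $\mu$ in some neighborhood of $M$ in $\R^d$.
\item[(b)] $\ME(\mu,\Sigma)=\Near(\mu)$ for every $\mu\in\R^d$.
\item[(c)] The pair $(M,\Sigma)$ is matched.
\end{enumerate}
\end{theorem}

Thus commutation near $M$ at one noise level implies commutation everywhere and at every multiple of $\Sigma$. For a matched pair, the extrinsic sample mean consistently estimates $\pr(\mu)$ whenever this point is defined, however strong the noise.

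The main step is to show that (a) forces $M$ to lie in a round sphere. Condition (a) produces a proper analytic function that is constant on all horizontal curves. From it we construct a strictly convex function that does not decrease along any horizontal curve, and its minimizer is equidistant from all points of $M$. Scaling then turns one noise level into all noise levels. The proof is in Appendix~\ref{app:ext}.

\subsection{The intrinsic mean}

\begin{theorem}
\label{thm:int}
Fix $M$ and $\Sigma$. If $\pr(\mu)\in\MI(\mu,\Sigma)$ for almost every $\mu\in\R^d$, then $(M,\Sigma)$ is matched. Conversely, if $(M,\Sigma)$ is matched and each $M_j$ is a round hypersphere of $V_j$, then $\MI(\mu,\Sigma)=\Near(\mu)$ for every $\mu$.
\end{theorem}

The intrinsic mean is not a function of $\E Y$, so a different argument is needed. We send $\mu$ to infinity along normal fibers. This gives two invariants of parallel transport, and it shows that every nondegenerate local maximum of a height function is its only global maximum. The first invariant produces a Gauss map whose image has constant principal curvatures. The second reduces the problem to an overdetermined equation on each curvature sphere of that image. See Appendix~\ref{app:int}.

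\subsection{Small-noise bias}

For $x=p+\xi\in\Omega$ with $p=\pr(x)$, define
\begin{equation}
w(x)=\tr\bigl(\Sigma_p(I-A_\xi)^{-1}\bigr),
\qquad
b(x)=\Pi_p\nabla w(x).
\label{eq:bias}
\end{equation}

\begin{theorem}
\label{thm:small}
Fix $\mu\in\Omega$. As $\sigma\downarrow0$, every point $m$ of $\MI(\mu,\sigma^2\Sigma)$ or of $\ME(\mu,\sigma^2\Sigma)$ satisfies
\begin{equation}
m=\pr(\mu)+\tfrac12\sigma^2b(\mu)+O(\sigma^4).
\label{eq:expansion}
\end{equation}
The field $b$ vanishes on a neighborhood of $M$ if and only if $(M,\Sigma)$ is matched, and it then vanishes on all of $\Omega$.
\end{theorem}

When $\Sigma=I$, the function $w$ equals $n$ on $M$, so $b$ vanishes on $M$ for every manifold. The leading isotropic bias is thus visible only when the ambient mean lies off the manifold, as projected normal models allow.

On the classical spaces, symmetry also removes the remainder in \eqref{eq:expansion}.

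\begin{proposition}
\label{prop:sym}
Let a compact group of isometries of $\R^d$ act transitively on $M$. Let $\mu\in\Omega$, and suppose that the stabilizer of $\mu$ fixes no nonzero tangent vector at $\pr(\mu)$. Then $\MI(\mu,\sigma^2I)=\{\pr(\mu)\}$ for all sufficiently small $\sigma$. The hypothesis holds for every $\mu\in\Omega$ on real Stiefel manifolds, on rotation groups, and on Grassmannians and flag manifolds realized as symmetric or Hermitian matrices with fixed spectrum.
\end{proposition}

The proofs are in Appendices~\ref{app:ext} and~\ref{app:sym}.

\section{APPLICATIONS TO TORI AND HYPERSURFACES}

\subsection{Which embeddings commute}

\begin{corollary}
\label{cor:tori}
The following hold for the intrinsic mean and for the extrinsic mean.
\begin{enumerate}
\item If $M$ is a hypersurface, the mean commutes with projection if and only if $M$ is a round sphere and $\Sigma$ is scalar.
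\item If $M$ is diffeomorphic to $\T^n$, the mean commutes with projection if and only if $d=2n$, $M$ is a product of round circles in $n$ orthogonal planes, and the corresponding $2\times2$ diagonal blocks of $\Sigma$ are scalar.
\end{enumerate}
\end{corollary}

The toroidal projected normal of \citet{Kato2025} satisfies the second condition, whereas the general family of \citet{Mastrantonio2018} need not. The corollary also identifies a trade-off. A hypersurface torus has one latent coordinate, so its density is a one-dimensional integral. Commutation requires $n$ latent coordinates.

On analytic manifolds the failure is typical.

\begin{corollary}
\label{cor:ae}
Suppose that $M$ is real-analytic and $(M,\Sigma)$ is not matched. Then, for almost every $\mu$, we have $\pr(\mu)\notin\ME(\mu,\Sigma)$, and the set of $\sigma>0$ with $\pr(\mu)\in\MI(\mu,\sigma^2\Sigma)$ has no accumulation point in $[0,\infty)$.
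\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Recursively curved tori}

Let $n\ge2$, and take positive radii with $R_k>\sum_{j<k}R_j$. In the notation of \citet{BiswasPersson2026}, set $q_1=T$, $q_k=R_k+q_{k-1}\cos\theta_{k-1}$, and
\[
X(T,\bm\theta)=(q_n\cos\theta_n,\ q_n\sin\theta_n,\ q_{n-1}\sin\theta_{n-1},\ \dots,\ q_1\sin\theta_1).
\]
The curved torus is the image of $F_n=X(R_1,\cdot)$, and $\rho_k$ is the value of $q_k$ at $T=R_1$. It is an analytic hypersurface and not a sphere. Corollary~\ref{cor:ae} therefore applies for all such radii and every $\Sigma$.

On the set where all $q_k>0$, the map $X$ is an orthogonal coordinate system with $|\partial_{\theta_k}X|=q_k$, and its $T$-lines are the normal lines of the torus. The eigenvalues of $I-A_\xi$ are $q_k/\rho_k$. By \eqref{eq:dpr}, the normal-fiber projection $X(T,\bm\theta)\mapsto F_n(\bm\theta)$ therefore agrees with $\pr$ on $\Omega$. For $\Sigma=I$ we have $w=\sum_k\rho_k/q_k$. If $\mu=X(T,\bm\theta)\in\Omega$, Theorem~\ref{thm:small} shows that the $j$th angle of either Fr\'echet mean is
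\[
\theta_j+\frac{\sigma^2}{2\rho_jq_j}\,\frac{\partial}{\partial\theta_j}\sum_{k=1}^n\frac{\rho_k}{q_k}+O(\sigma^4).
\]
For $n=2$, the leading bias in $\theta_1$ is
\[
\frac{\sigma^2R_2\,(T-R_1)\sin\theta_1}{2R_1T\,(R_2+T\cos\theta_1)^2}.
\]
To leading order, the mean moves toward the inner equator when $\mu$ lies outside the tube, and toward the outer equator when $\mu$ lies inside it.

\section{DISCUSSION AND CONCLUSION}

Agreement between the Fr\'echet mean and the projected ambient mean is a rigid property. For either notion of mean, a single Gaussian covariance is enough to force isoparametric geometry and isotropy on each irreducible factor. For all other pairs, Fr\'echet means remain valid summaries of the observed distribution, but they are not in general consistent estimators of $\pr(\mu)$.

Our results have two limitations. We do not prove the exact converse of Theorem~\ref{thm:int} for all matched pairs. Beyond products of spheres we obtain only Theorem~\ref{thm:small} and Proposition~\ref{prop:sym}, and the exact list for the intrinsic mean may be shorter than the extrinsic one. Also, our necessity statements allow $\mu$ to leave $M$. They do not classify the manifolds on which commutation holds for $\mu\in M$ alone.

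\appendix

\section{Theory and proofs}

We write $\Delta_\Sigma=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$ and $Q(v)=\ip{\Sigma v}{v}$. We shall use the following approximation property.
\begin{itemize}
\item[(D)] If $S\subset\R^d$ is dense and $p\in\Near(\mu)$, then $(\mu,p)$ is a limit of pairs $(\mu_k,\pr(\mu_k))$ with $\mu_k\in S\cap\Omega$.
\end{itemize}
To see this, move $\mu$ slightly toward $p$ and use the continuity of $\pr$ on the open set $\Omega$.

\subsection{Basics of isoparametric geometry}
\label{app:iso}

Suppose that $M$ has constant principal curvatures. Then, after a translation,
\[
M=\pi(N),\qquad \pi(x)=x+\eta(x),
\]
where $N\subset\R^d$ is a full compact connected isoparametric submanifold, $\eta$ is a parallel normal field of $N$, and the following statements hold. For (F1)--(F4) see \citet{Terng1985}, \citet{HPT1988} and \citet[Chapter~6]{PalaisTerng1988}. For the existence of $N$ and for (F5) see \citet{HOT1991} and \citet{BCO2016}.

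\begin{itemize}
\item[(F1)] The normal bundle of $N$ has a global parallel frame, and the position vector is a parallel normal field. The normal spaces $\fa_x=\nu_xN$ are called \emph{sections}. There are an orthogonal splitting $TN=\bigoplus_iE_i$ and pairwise non-proportional parallel normal fields $n_i$ such that the shape operator of $\zeta\in\fa_x$ is the scalar $\ip{\zeta}{n_i}$ on $E_i$. The integral manifold of $E_i$ through $x$, called a \emph{curvature sphere}, is a round hypersphere of $x+(E_i(x)\oplus\R n_i(x))$ with center $x+n_i/|n_i|^2$.

\item[(F2)] The reflections of $\fa_x$ in the \emph{mirrors} $n_i(x)^\perp$ generate a finite group $W_x$, and they are all of its reflections. For $g\in W_x$ we have $gx\in N$, $\fa_{gx}=\fa_x$, and $\zeta(gx)=g\zeta(x)$ for every parallel normal field $\zeta$. The submanifolds $\{x+\zeta(x):x\in N\}$, called \emph{leaves}, partition $\R^d$, and each meets $\fa_x$ in one $W_x$-orbit. If $y\in\fa_x$ lies on no mirror, then $\fa_x$ is the only section containing $y$, and it is the normal space of the leaf at $y$. Finally, $N$ is a product of full isoparametric submanifolds $N_j\subset V_j$ whose reflection groups are irreducible.

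\item[(F3)] The polynomials that are constant on leaves separate the leaves, and the Euclidean Laplacian maps this algebra into itself.

\item[(F4)] Let $J=\{i:\ip{\pi(x)}{n_i(x)}\ne0\}$, which does not depend on $x$. Then $T_{\pi(x)}M=\bigoplus_{i\in J}E_i(x)$. For $\zeta\in\fa_x$ and $i\in J$, the shape operator $A_\zeta$ of $M$ acts on $E_i(x)$ as the scalar $\ip{\zeta}{\tilde n_i}$, where $\tilde n_i=-n_i/\ip{\pi(x)}{n_i}$. The normal space $\nu_qM$ is the union of the sections $\fa_x$ with $\pi(x)=q$.

\item[(F5)] The submanifold $N$ can be chosen to be a holonomy tube. That is, it consists of the points $p+\xi$ for which $(p,\xi)$ is obtained from one fixed short normal vector of $M$ by parallel transport, and $\pi(p+\xi)=p$.
\end{itemize}

We always choose $N$ as in (F5). We write $m_i=\dim E_i$, $\alpha_i=n_i/|n_i|$, and $\Pi_i(x)$ for the orthogonal projection onto $E_i(x)$. The vectors $\pm\alpha_i$ are the \emph{roots}. Three consequences will be used.

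\paragraph{Transport.}
Let $\zeta$ be a parallel normal field of $N$, and let $x(s)$ be a horizontal curve of $M$ as in (F5). The derivative of $\zeta(x(s))$ is $-\sum_i\ip{\zeta}{n_i}\Pi_ix'$, which is tangent to $M$ by \eqref{eq:horizontal} and (F4). Hence $\zeta(x(s))$ is a parallel normal field of $M$ along $\pi(x(s))$. By (F4) and (F5), every parallel normal field along a curve in $M$ has this form, and any two points of $N$ are joined by such a curve. Therefore:
\begin{itemize}
\item[(T)] A function of normal vectors of $M$ is invariant under parallel transport if and only if, for each parallel normal field $\zeta$ of $N$, its value at $(\pi(x),\zeta(x))$ does not depend on $x\in N$.
\end{itemize}
The same holds for functions defined only on sufficiently short normal vectors.

\paragraph{Independence.}
The vectors $\tilde n_i$, $i\in J$, are distinct and nonzero. For fixed $k\ge1$, the rational functions $\zeta\mapsto(1-\ip{\zeta}{\tilde n_i})^{-k}$ thus have distinct polar hyperplanes and are linearly independent.

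\paragraph{Height functions.}
Let $y\in\fa_x$ lie on no mirror. By (F2) and (F4), the critical points of $\ip{y}{\cdot}$ on $M$ are exactly the points of $W_x\pi(x)$. As for every finite reflection group, the maximum over this orbit is attained only at the orbit point in the closed chamber of $y$. Since $M$ lies in a sphere centered at the origin, that point is $\pr(y)$. It also follows that the support function $h(y)=\max_{q\in M}\ip yq$ equals $\max_{g\in W_x}\ip{y}{g\pi(x)}$ on $\fa_x$. Parallel transport on $N$ preserves this expression, so $h$ is constant on leaves.

\subsection{The small-noise expansion}

For $p,y\in M$, let $\log_py\in T_pM$ be a Borel choice of a shortest vector with $\exp_p(\log_py)=y$. Near $p$ it is smooth and satisfies
\begin{equation}
\log_py=\Pi_p(y-p)+O(|y-p|^3).
\label{eq:log}
\end{equation}
The first variation formula gives $d_M^2(\exp_p(sv),y)\le d_M^2(p,y)-2s\ip{v}{\log_py}+o(s)$ as $s\downarrow0$, and the difference quotients are bounded. Take expectations and use both $v$ and $-v$. For any $M$-valued variable $Y$, we obtain
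\begin{equation}
p\text{ is an intrinsic mean of }Y\quad\Longrightarrow\quad\E\log_pY=0.
\label{eq:karcher}
\end{equation}

\begin{lemma}
\label{lem:expansion}
Let $\mu\in\Omega$, $p=\pr(\mu)$ and $Y_\sigma=\pr(\mu+\sigma\eps)$. Then both $\Pi_p(\E Y_\sigma-p)$ and $\E\log_pY_\sigma$ equal $\frac12\sigma^2b(\mu)+O(\sigma^4)$, and \eqref{eq:expansion} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:dpr}, $w=\Delta_\Sigma\varphi$ on $\Omega$, so $\Delta_\Sigma\pr=\nabla w$. Fix a small $\delta>0$. The event $\mathcal G=\{|\sigma\eps|\le\delta\}$ is symmetric, and its complement has probability $O(\sigma^k)$ for every $k$. Taylor's formula on $\mathcal G$, where the odd moments vanish, gives
\[
\E Y_\sigma=p+\tfrac12\sigma^2\nabla w(\mu)+O(\sigma^4).
\]
The same argument for $\log_p\circ\pr$, together with \eqref{eq:log}, gives the expansion of $\E\log_pY_\sigma$. Since $D\pr(p)=\Pi_p$, we also obtain \eqref{eq:expansion} for the extrinsic mean.

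Let $m$ be an intrinsic mean. The triangle inequality gives $d_M(m,p)\le2(\E\,d_M^2(p,Y_\sigma))^{1/2}=O(\sigma)$. The part of the Fr\'echet function coming from $\mathcal G$ is smooth near $p$, and the rest has Lipschitz constant $O(\sigma^4)$. The smooth part therefore has gradient $O(\sigma^4)$ at $m$.

The function $e(v,y)=\frac12d_M^2(\exp_pv,\exp_py)$ satisfies $\partial_ve(0,y)=-y$ and $\partial_v^2e=I+O(|v|^2+|y|^2)$. With $v=\log_pm$, this yields
\[
v=\E\log_pY_\sigma+O(\sigma^2|v|)+O(\sigma^4).
\]
Hence $v=\frac12\sigma^2b(\mu)+O(\sigma^4)$. Since $m=p+v+O(|v|^2)$, the expansion follows.
\end{proof}

\subsection{Vanishing of the bias field}

\begin{lemma}
\label{lem:spectral}
Let $S(s)$ be symmetric and $G(s)$ positive-definite matrices, both continuous in $s\in[0,1]$. If $\tr(G(s)(I-tS(s))^{-1})$ is independent of $s$ for all small $t$, then the eigenvalues of $S(s)$, with multiplicities, are constant.
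\end{lemma}

\begin{proof}
Place at each eigenvalue of $S(s)$ the mass $\tr(G(s)P)>0$, where $P$ is its spectral projection. The Taylor coefficients in $t$ are the moments of this finitely supported measure, so the measure does not depend on $s$. The ordered eigenvalues are then continuous functions with values in a fixed finite set.
\end{proof}

\begin{lemma}
\label{lem:matched}
If $b=0$ on a neighborhood of $M$, then $M$ has constant principal curvatures, and the compression of $\Sigma$ to each irreducible factor $V_j$ in \textup{(F2)} is scalar. In particular, $(M,\Sigma)$ is matched.
\end{lemma}

\begin{proof}
By \eqref{eq:horizontal}, $w$ is constant on horizontal curves near $M$. Apply this to $c+t\xi$ for small $t$. Lemma~\ref{lem:spectral}, with $G=\Sigma_c$ and $S=A_\xi$, shows that $M$ has constant principal curvatures.

For a short parallel normal field $\zeta$ of $N$, (F4) gives
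\[
w(\pi(x)+\zeta(x))=\sum_{i\in J}\frac{\tr(\Sigma\Pi_i(x))}{1-\ip{\zeta}{\tilde n_i}}.
\]
By (T) and linear independence, $\tr(\Sigma\Pi_i(x))$ is constant on $N$ for each $i\in J$.

Along a curvature sphere of $E_i$, the space $E=E_i\oplus\R\alpha_i$ is fixed and $\alpha_i$ runs over its unit sphere. Let $\Pi_E$ be the orthogonal projection onto $E$. Since $\tr(\Sigma\Pi_i)=\tr(\Sigma\Pi_E)-Q(\alpha_i)$, the form $Q$ is constant on this unit sphere. Thus
\[
Q(\alpha_i(x))=\tr(\Sigma\Pi_i(x))/m_i=:c_i\qquad(i\in J),
\]
where $c_i$ does not depend on $x$. By (F2), $Q(g\alpha_i(x))=Q(\alpha_i(gx))=c_i$ for all $g\in W_x$.

Fix an irreducible factor $V_j$ and put $\fa=\fa_x\cap V_j$. The component of $\pi(x)$ in $\fa$ is nonzero, since otherwise $M$ would lie in $V_j^\perp$. The orbit of any root in $\fa$ spans $\fa$, so it contains a root $\pm\alpha_i$ with $i\in J$. Hence, for every $g\in W_x$, the quadratic form $Q\circ g-Q$ vanishes on all roots in $\fa$.

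We claim that a quadratic form vanishing on these roots vanishes on $\fa$. If $\alpha,\beta$ are roots that are neither proportional nor orthogonal, their plane contains a third root line, so the form vanishes on that plane. Thus $\alpha$ is orthogonal, for the associated bilinear form, to the span of the roots that are not perpendicular to $\alpha$. Every reflection preserves this span, because it either fixes $\alpha$ or has its own root in the span. By irreducibility the span is $\fa$, and the claim follows.

Therefore $Q|_\fa$ is $W_x$-invariant, and so it equals $c|\cdot|^2$ for some $c$. This constant is one of the $c_i$ and does not depend on $x$. The spaces $\fa_x\cap V_j$ cover $V_j$, so $Q=c|\cdot|^2$ on $V_j$. Finally, $M$ is a product of leaves of the $N_j$, so the pair is matched.
\end{proof}

\subsection{A sphere lemma}

The next lemma allows us to work at a single noise level. Its use of convexity to find a one-point orbit is in the spirit of the theory of equidistant foliations \citep{Boltner2007}. Here no foliation is given in advance.

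\begin{lemma}
\label{lem:sphere}
Suppose that a proper real-analytic function $\psi:\R^d\to\R$ satisfies
\begin{equation}
\nabla\psi(p+\xi)\in\nu_pM\qquad\text{for all }p\in M,\ \xi\in\nu_pM.
\label{eq:normalgrad}
\end{equation}
Then $M$ lies in a round sphere.
\end{lemma}

\begin{proof}
\emph{Step 1: an algebra of functions.}
Let $\mathcal A$ be the algebra of real-analytic functions on $\R^d$ that are constant on all horizontal curves. The operator $I-A_\xi$ is invertible for a dense set of $\xi\in\nu_pM$. By \eqref{eq:horizontal}, an analytic function therefore belongs to $\mathcal A$ exactly when it satisfies \eqref{eq:normalgrad}.

Let $f\in\mathcal A$. Differentiating \eqref{eq:normalgrad} in $\xi$ shows that $\nabla^2f(p+\xi)$ preserves $\nu_pM$. By symmetry it also preserves $T_pM$. Along a horizontal curve $x(s)=c(s)+\xi(s)$, the field $\nabla f(x(s))$ is thus a parallel normal field along $c$. In particular, the map $x\mapsto x+\nabla f(x)$ sends horizontal curves to horizontal curves. For $f,g\in\mathcal A$ it follows that
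\begin{equation}
\ip{\nabla f}{\nabla g}\in\mathcal A,
\qquad
g\circ(\mathrm{id}+\nabla f)\in\mathcal A.
\label{eq:closure}
\end{equation}

Let $D(x)=\{\nabla f(x):f\in\mathcal A\}$, and let $r$ be the largest dimension of these spaces. Call $x$ \emph{regular} if $\dim D(x)=r$. The regular set is open, it is dense by analyticity, and $D$ is continuous on it.

\emph{Step 2: if $y,z$ are regular and $v=y-z\in D(z)$, then $v\in D(y)$.}
Choose $f\in\mathcal A$ with $\nabla f(z)=v$, and put $H=\nabla^2f(z)$. Differentiating $g\circ(\mathrm{id}+s\nabla f)$ at $z$ gives
\[
(I+sH)\,D(z+sv)\subset D(z).
\]
For $s\ne1$ close to $1$, the point $z+sv$ is regular and $I+sH$ is invertible, so this inclusion is an equality. Moreover,
\[
(I+sH)v=\nabla\bigl(f+\tfrac s2|\nabla f|^2\bigr)(z)\in D(z).
\]
Hence $v\in D(z+sv)$. Letting $s\to1$ proves the claim.

\emph{Step 3: a convex function.}
Fix a regular point $z_0$ and define
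\[
L=\{z:f(z)=f(z_0)\text{ for all }f\in\mathcal A\}.
\]
This set is compact because $\psi\in\mathcal A$ is proper. Choose $f_1,\dots,f_r\in\mathcal A$ with independent gradients at $z_0$. Their Gram determinant belongs to $\mathcal A$ by \eqref{eq:closure}, so the gradients are independent at every point of $L$. Near such a point, their common level set is a connected submanifold with normal space $D$, and every $f\in\mathcal A$ is constant on it. Thus $L$ is a submanifold consisting of regular points, with normal spaces $D(z)$.

Put $R(y)=\max_{z\in L}|y-z|^2$. We claim that
\begin{equation}
R(x(1))\ge R(x(0))
\label{eq:monotone}
\end{equation}
for every horizontal curve $x:[0,1]\to\R^d$.

First suppose that $y=x(0)$ is regular, and let $z\in L$ be farthest from $y$. Then $y-z\in D(z)$, so by Step 2 there is $g\in\mathcal A$ with $z=y+\nabla g(y)$. The curve $x(s)+\nabla g(x(s))$ is horizontal and starts at $z$, so it stays in $L$. Since $|\nabla g(x(s))|$ is constant, \eqref{eq:monotone} follows.

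For the general case, note that $(p,\xi)\mapsto p+\xi$ is a local diffeomorphism on a dense subset of the normal bundle. The initial pair $(c(0),\xi(0))$ is therefore a limit of pairs $(p_k,\xi_k)$ with $p_k+\xi_k$ regular. Transport $\xi_k$ along a short path to $c(0)$ and then along $c$, and pass to the limit.

\emph{Step 4: the center.}
The function $R$ is strongly convex, so it has a unique minimizer $o$. Choose $p\in\Near(o)$, so that $o-p\in\nu_pM$. For $q\in M$, transport $o-p$ along a path from $p$ to $q$, obtaining $\xi\in\nu_qM$. Applying \eqref{eq:monotone} to the reversed horizontal curve gives $R(q+\xi)\le R(o)$. Hence $q+\xi=o$, and $|o-q|=|\xi|=|o-p|$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ext} and~\ref{thm:small}}
\label{app:ext}

Put $u(\mu)=\E\varphi(\mu+\eps)$. This function is Lipschitz and real-analytic, and
\[
\Lambda(\mu):=\nabla u(\mu)=\E\pr(\mu+\eps).
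\]
The representation of a randomly perturbed maximizer as the gradient of a smoothed convex function is standard; see, for example, \citet{Berthet2020}.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Clearly (b) implies (a).

\emph{(a) implies (c).}
By continuity, $p\in\Near(\Lambda(p+\xi))$ for all $p\in M$ and all short $\xi\in\nu_pM$. Hence
\begin{equation}
\Pi_p\bigl(\Lambda(p+\xi)-p\bigr)=0.
\label{eq:stationary}
\end{equation}
By analyticity in $\xi$, this holds for every $\xi\in\nu_pM$. From here on we use only \eqref{eq:stationary}.

The function $\psi(x)=\frac12|x|^2-u(x)$ is proper and analytic, and it satisfies \eqref{eq:normalgrad}. By Lemma~\ref{lem:sphere}, $M$ lies in a sphere, whose center we take as the origin. Then $p\in\nu_pM$, and $\pr(tx)=\pr(x)$ for $t>0$. For $\mu\in\Omega$, $p=\pr(\mu)$ and any $\sigma>0$, we have $\mu/\sigma\in\nu_pM$. So \eqref{eq:stationary} gives
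\[
\Pi_p\bigl(\E\pr(\mu+\sigma\eps)-p\bigr)=\Pi_p\bigl(\Lambda(\mu/\sigma)-p\bigr)=0.
\]
Lemma~\ref{lem:expansion} gives $b=0$, and Lemma~\ref{lem:matched} gives (c).

\emph{(c) implies (b).}
Nearest points and expectations are computed separately in each factor. We may therefore assume that $\Sigma$ is scalar and that $M$ is as in Appendix~\ref{app:iso}. Then $\varphi$ differs by a constant from the support function $h$, which is constant on leaves.

By (F3) and the Stone--Weierstrass theorem, $h$ is a locally uniform limit of polynomials that are constant on leaves. By Pizzetti's formula, the mean of a polynomial $f$ over the sphere of radius $t$ about $x$ is a finite sum $\sum_k\gamma_kt^{2k}\Delta^kf(x)$, where $\gamma_k$ depends only on $k$ and $d$. By (F3) again, the spherical means of $h$ are constant on leaves. Integrating over the radius shows that $u$ is constant on leaves.

Next, $\nabla^2u\succ0$. Indeed, $\partial_v^2u$ is the Gaussian convolution of the nonnegative measure $\partial_v^2h$. If it vanished at a point for some $v\ne0$, then $h$ would be affine along $\R v$. This would give $h(v)+h(-v)=0$, contradicting fullness. Hence $\Lambda$ is a diffeomorphism onto an open set.

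Let $\mu\in\fa_x$ lie on no mirror. The gradient $\Lambda(\mu)$ is normal to the leaf through $\mu$, so it lies in $\fa_x$. It is therefore the gradient of the strictly convex $W_x$-invariant function $u|_{\fa_x}$. If $g$ is the reflection with root $\alpha$, then
\[
0<\ip{\Lambda(\mu)-\Lambda(g\mu)}{\mu-g\mu}=4\ip{\Lambda(\mu)}{\alpha}\ip{\mu}{\alpha}.
\]
Thus $\mu$ and $\Lambda(\mu)$ lie in the same open chamber and have the same nearest point. Such $\mu$ are dense in $\R^d$, so (D) gives $\Near(\mu)\subset\Near(\Lambda(\mu))$ for every $\mu$.

For the reverse inclusion, let $q\in\Near(\Lambda(\mu))$. For small $s>0$, the point $(1-s)\Lambda(\mu)+sq$ has $q$ as its only nearest point, and it equals $\Lambda(\mu_s)$ with $\mu_s\to\mu$. The inclusion already proved gives $\Near(\mu_s)=\{q\}$. Letting $s\downarrow0$ gives $q\in\Near(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
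The expansion is Lemma~\ref{lem:expansion}. If $b=0$ near $M$, the pair is matched by Lemma~\ref{lem:matched}. If $(M,\Sigma)$ is matched, then so is $(M,\sigma^2\Sigma)$. Theorem~\ref{thm:ext} then gives $\ME(\mu,\sigma^2\Sigma)=\{\pr(\mu)\}$ for all $\sigma>0$ and $\mu\in\Omega$, and \eqref{eq:expansion} forces $b(\mu)=0$.
\end{proof}

\subsection{A support-function lemma}

The first equation below is an anisotropic version of Christoffel's problem. We solve it by the cosine transform \citep[see][]{Schneider2014}.

\begin{lemma}
\label{lem:support}
Let $m\ge1$, and let $S$ be a positive-definite matrix on $\R^{m+1}$. Let $f$ be positively homogeneous of degree one and smooth away from the origin. Suppose that, on the unit sphere,
\[
\tr(S\,\nabla^2f)=a_1\ne0,
\qquad
\tr\bigl(S\,(\nabla^2f)^2\bigr)=a_2
\]
for constants $a_1,a_2$. Then $S$ is scalar, and $\nabla^2f(\alpha)$ is scalar on $\alpha^\perp$ for every unit vector $\alpha$.
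\end{lemma}

\begin{proof}
Rescale $f$ so that $a_1=1$. Define
\[
f_0(x)=C\int_{\mathbb S^m}\frac{|\ip kx|}{\ip{Sk}{k}}\dd k .
\]
For a suitable constant $C>0$ and every unit vector $\alpha$,
\begin{equation}
\nabla^2f_0(\alpha)=\E\,\frac{kk^\top}{\ip{Sk}{k}},
\label{eq:cosine}
\end{equation}
where $k$ is uniform on the unit sphere of $\alpha^\perp$. Hence $\tr(S\nabla^2(f-f_0))=0$ away from the origin. The difference $f-f_0$ is continuous and $m+1\ge2$, so the singularity is removable. A smooth function homogeneous of degree one is linear, and thus $\nabla^2f=\nabla^2f_0$.

Let $s_1,\dots,s_m$ be the eigenvalues of the compression of $S$ to $\alpha^\perp$. In an eigenbasis, write $q(k)=\sum_js_jk_j^2$. Then \eqref{eq:cosine} is diagonal with entries $H_j=\E[k_j^2/q(k)]$, and the second equation reads
\[
G(s_1,\dots,s_m):=\sum_js_jH_j^2=a_2.
\]
Suppose that $s_1=\max_js_j$. Interchanging $k_1$ and $k_j$ shows that $H_j\ge H_1$. Since $\partial H_j/\partial s_1=-\E[k_1^2k_j^2/q(k)^2]$,
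\[
\frac{\partial G}{\partial s_1}
=H_1^2-2\sum_js_jH_j\,\E\frac{k_1^2k_j^2}{q(k)^2}
\le H_1^2-2H_1\,\E\frac{k_1^2}{q(k)}
=-H_1^2<0.
\]

If $S$ is not scalar, take unit eigenvectors $e_-,e_+$ for its smallest and largest eigenvalues $s_-<s_+$. Let $\alpha=e_-\cos t+e_+\sin t$. One eigenvalue of the compression is $s_1=s_+-(s_+-s_-)\sin^2t$, and the others do not depend on $t$. At $t=0$ the eigenvalue $s_1$ is the largest, so $G$ is not constant in $t$. This is a contradiction. Hence $S$ is scalar, and \eqref{eq:cosine} gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}
\label{app:int}

\begin{proof}[Proof of necessity]
The Fr\'echet function is jointly continuous in $\mu$ and in its argument. By (D), the hypothesis gives
\begin{equation}
\Near(\mu)\subset\MI(\mu,\Sigma)\qquad\text{for every }\mu\in\R^d.
\label{eq:allmu}
\end{equation}
Define the subsets of the normal bundle
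\[
U=\{(p,\xi):A_\xi\prec0\},
\qquad
U_0=\{(p,\xi)\in U:p\text{ is the only maximizer of }\ip{\xi}{\cdot}\text{ on }M\}.
\]
If $p$ is a point of $M$ farthest from the origin, then $(p,p)\in U_0$. So $U_0$ is nonempty.

For $(p,\xi)\in U_0$ and $(\lambda,y)$ near $(0,\xi)$, consider the function $q\mapsto\ip yq-\frac\lambda2|q|^2$ on $M$. By compactness and the implicit function theorem, it has a unique maximizer $P(\lambda,y)$, which depends smoothly on $(\lambda,y)$ and is the only critical point near $p$. In particular, $U_0$ is open.

\emph{Step 1: $U_0$ is closed in $U$.}
Let $(p,\xi)\in U$ lie in the closure of $U_0$, and let $K$ be the set of maximizers of $\ip{\xi}{\cdot}$ on $M$. Then $p\in K$, and $p$ is isolated in $K$ because $A_\xi\prec0$. Write $\pr_K(y)$ for the nearest point of $K$, which is unique for almost every $y$.

The points of $\Near(t\xi+y)$ maximize $t\ip{\xi}{q}-\frac12|q-y|^2$. As $t\to\infty$ they therefore converge to $\pr_K(y)$, whenever this point is defined. Thus $\pr(t\xi+y+\eps)\to\pr_K(y+\eps)$ almost surely along the integers, and the Fr\'echet functions converge uniformly.

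For $y$ near $p$ we have $\pr_K(y)=p$. Passing to the limit in \eqref{eq:allmu} shows that $p$ is an intrinsic mean of $\pr_K(y+\eps)$. By \eqref{eq:karcher},
\[
\E\log_p\pr_K(y+\eps)=0
\]
for all $y$ in an open subset of $\R^d$, and hence for all $y$ by analyticity. Gaussian convolution is injective on bounded functions, so $\pr_K=p$ almost everywhere. This forces $K=\{p\}$.

\emph{Step 2: two invariants.}
On $U$, define
\[
w_k(p,\xi)=\tr\bigl(\Sigma_p(-A_\xi)^{-k}\bigr),\qquad k=1,2.
\]
We claim that $w_1$ and $w_2$ have zero derivative along parallel fields in $U_0$.

Fix $(p,\xi)\in U_0$. For small $\lambda>0$, put $\mu=p+\xi/\lambda$ and $y_\lambda=\xi+\lambda p$. Then $\pr(\mu)=P(\lambda,y_\lambda)=p$. For a fixed small $\delta>0$,
\[
\pr(\mu+\eps)=P(\lambda,y_\lambda+\lambda\eps)\qquad\text{when }|\lambda\eps|\le\delta.
\]
Apply Taylor's formula in $y$ as in Lemma~\ref{lem:expansion}. The derivatives of $P$ are bounded uniformly in $\lambda$. By \eqref{eq:log}, \eqref{eq:karcher} and \eqref{eq:allmu},
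\[
0=\E\log_p\pr(\mu+\eps)=\tfrac12\lambda^2\,\Pi_p\Delta_\Sigma P(\lambda,y_\lambda)+O(\lambda^4),
\]
where $\Delta_\Sigma$ acts on $y$.

The map $P(\lambda,\cdot)$ is the gradient of the maximum value. Hence $\Delta_\Sigma P$ is the gradient of $\tr(\Sigma D_yP)$. As in \eqref{eq:dpr}, $D_yP(\lambda,\xi+\lambda p)=(\lambda I-A_\xi)^{-1}\Pi_p$. Let $\xi(s)$ be parallel along a curve $c(s)$, with initial value $(p,\xi)$. The curve $\xi(s)+\lambda c(s)$ has velocity tangent to $M$, and therefore
\[
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\tr\bigl(\Sigma_{c(s)}(\lambda I-A_{\xi(s)})^{-1}\bigr)=O(\lambda^2).
\]
The left side equals $w_1'-\lambda w_2'+O(\lambda^2)$, which proves the claim.

A bound on $w_1$ gives a positive lower bound on $-A_\xi$. Together with Step 1, this shows that a parallel field starting in $U_0$ stays in $U_0$. So $U_0$ meets every fiber $U_p=U\cap\nu_pM$. These fibers are convex, and $U_0$ is open and closed in $U$. Hence $U_0=U$, and parallel transport preserves $U$, $w_1$ and $w_2$.

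\emph{Step 3: a Gauss image with constant principal curvatures.}
On the open convex cone $U_p$, the function $w_1$ is convex and tends to infinity at the boundary. Thus $|\xi|^2+w_1(p,\xi)$ has a unique minimizer $\xi_*(p)\in U_p$. Parallel transport preserves this minimizer, so $\xi_*$ is a smooth parallel normal field on $M$.

Put $B=(-A_{\xi_*})^{-1}\succ0$. The map $\xi_*:M\to\R^d$ has differential $B^{-1}$, and it is injective because $U=U_0$. Its image $M'$ is therefore a compact connected embedded submanifold. At corresponding points, $M$ and $M'$ have the same tangent and normal spaces. Hence they have the same parallel normal fields, and $M'$ is full.

The shape operators $A'_\zeta$ of $M'$ satisfy $A_\zeta=A'_\zeta B^{-1}$. All three operators are symmetric, so $A'_\zeta$ commutes with $B$. For short $\zeta$,
\begin{equation}
(-A_{\xi_*+\zeta})^{-k}=B^k(I-A'_\zeta)^{-k}.
\label{eq:pencil}
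\end{equation}
In particular,
\[
w_1(p,\xi_*+t\zeta)=\tr\bigl(B^{1/2}\Sigma_pB^{1/2}(I-tA'_\zeta)^{-1}\bigr).
\]
By Step 2 and Lemma~\ref{lem:spectral}, $M'$ has constant principal curvatures.

\emph{Step 4: returning to $M$.}
Apply Appendix~\ref{app:iso} to $M'$. For $x\in N$, let $p(x)\in M$ be the point corresponding to $\pi(x)\in M'$. The spaces $E_i(x)$, $i\in J$, are the joint eigenspaces of the operators $A'_\zeta$, $\zeta\in\fa_x$. So $B$ preserves them; let $B_i(x)$ be its restriction to $E_i(x)$. By \eqref{eq:pencil}, for a short parallel normal field $\zeta$ of $N$,
\[
w_k\bigl(p(x),\xi_*+\zeta(x)\bigr)=\sum_{i\in J}\frac{\tr(\Sigma B_i^k\Pi_i)}{(1-\ip{\zeta}{\tilde n_i})^k},
\qquad k=1,2.
\]
By (T) and linear independence, the positive numbers $a_{ik}=\tr(\Sigma B_i^k\Pi_i)$ are constant on $N$.

Fix $i\in J$ and a curvature sphere of $E_i$. Parametrize it by the root $\alpha=\alpha_i$, which runs over the unit sphere of the fixed space $E=E_i\oplus\R\alpha_i$. On this sphere, $\mathrm d\pi=\kappa\dd\alpha$ for a constant $\kappa\ne0$. Hence
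\[
\mathrm dp=\kappa B_i\dd\alpha .
\]
Extend $f(\alpha)=\ip{p(\alpha)}{\alpha}$ to $E$ by homogeneity of degree one. Since $\ip{\mathrm dp}{\alpha}=0$, we have $\nabla f=\Pi_Ep$. Therefore $\nabla^2f(\alpha)=\kappa B_i$ on $E_i=E\cap\alpha^\perp$.

Lemma~\ref{lem:support} now applies, with $S$ the compression of $\Sigma$ to $E$, and it shows that $B_i$ is scalar. Its value is the constant $\beta_i=a_{i2}/a_{i1}$, and $\tr(\Sigma\Pi_i)=a_{i1}/\beta_i$. Consequently, for short $\zeta$, the function $w$ of $M$ satisfies
\[
w\bigl(p(x)+\zeta(x)\bigr)=\sum_{i\in J}\frac{a_{i1}/\beta_i}{1-\ip{\zeta}{\tilde n_i}/\beta_i},
\]
which does not depend on $x$. Since $M$ and $M'$ have the same parallel normal fields, (T) shows that $w$ is constant on horizontal curves near $M$. By \eqref{eq:horizontal}, $b=0$ near $M$. Lemma~\ref{lem:matched} shows that $(M,\Sigma)$ is matched.
\end{proof}

\begin{proof}[Proof of the converse for products of spheres]
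This is the usual reflection argument; the case of $\mathbb S^2$ is the result of \citet{FPV2024}. Squared geodesic distance is additive on products, so it suffices to treat one sphere, centered at the origin, with isotropic noise. If $\mu=0$, then $Y$ is uniform and every point is a mean.

If $\mu\ne0$, the density $f$ of $Y$ is a strictly increasing function of $\ip{y}{\mu}$. Let $p=\pr(\mu)$ and $q\ne p$. Let $g$ be the reflection exchanging $p$ and $q$, and let $H$ be the open hemisphere of points nearer to $p$ than to $q$. Then
\[
\E\,d_M^2(q,Y)-\E\,d_M^2(p,Y)
=\int_H\bigl(d_M^2(q,y)-d_M^2(p,y)\bigr)\bigl(f(y)-f(gy)\bigr)\dd y>0.
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sym}}
\label{app:sym}

\begin{proof}
Let $p=\pr(\mu)$ and $\eps\sim\mathcal N_d(0,I)$. For $q$ near $p$, choose group elements $g_q$ depending smoothly on $q$, with $g_qp=q$ and $g_p=\mathrm{id}$. The function $f(x)=d_M^2(p,\pr(x))$ is bounded, and it is smooth near $\mu$. By invariance, the Fr\'echet function at $q$ equals $\E f(g_q^{-1}\mu+\sigma\eps)$. As $\sigma\downarrow0$, it therefore converges to $d_M^2(q,p)$ in $C^2$ near $p$.

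For small $\sigma$ it is strictly convex on a fixed geodesic ball about $p$, and by \eqref{eq:expansion} that ball contains every intrinsic mean. So the mean $m$ is unique. The stabilizer of $\mu$ fixes $m$ and hence fixes $\log_pm$. Thus $m=p$.

In the listed examples, the singular value decomposition or the spectral theorem allows us to take $\mu$ diagonal. Its stabilizer then contains the maps that change the signs of a row and of the corresponding column, if there is one. Only diagonal matrices are fixed by all these maps. In particular $p$ is diagonal, and the tangent vectors at $p$ have zero diagonal. No nonzero tangent vector is therefore fixed.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:tori} and~\ref{cor:ae}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:tori}]
Sufficiency follows from Theorems~\ref{thm:ext} and~\ref{thm:int}. For necessity, the same theorems show that the pair is matched. By Theorem~\ref{thm:small} and Lemma~\ref{lem:matched}, $M$ has constant principal curvatures, and $\Sigma$ compresses to a scalar on each irreducible factor.

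Since $M$ lies in a round sphere, a hypersurface must be that whole sphere. There is then only one factor. This proves the first assertion.

Now let $M$ be diffeomorphic to $\T^n$. We count critical points as in \citet{HPT1988}. Choose an open chamber $C\subset\fa_x$ whose closure contains $p=\pi(x)$, and let $y\in C$. By (F4), $-\ip{y}{\cdot}$ is a Morse function on $M$. Its index at $q\in W_xp$ is the sum of the multiplicities $m_i$ of the mirrors that strictly separate $q$ from $y$.

If the index is one, there is exactly one such mirror. It is a wall of $C$, because $q\notin\overline C$. Reflection in this wall permutes the other positive roots, so it maps $q$ into $\overline C$, and hence to $p$. The number of critical points of index one is therefore at most the number of walls of $C$ that do not contain $p$.

By the Morse inequalities, this number is at least the first Betti number of $\T^n$, which is $n=\sum_{i\in J}m_i$. So every mirror that does not contain $p$ is a wall of $C$ and has multiplicity one.

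Suppose that an irreducible factor had rank at least two. By fullness it has a simple root $\alpha$ with $\ip p\alpha>0$, and by irreducibility it has a simple root $\beta$ with $\ip\alpha\beta<0$. The reflection of $\alpha$ in $\beta^\perp$ is a root $\alpha+c\beta$ with $c>0$. This root is not simple and is not perpendicular to $p$, which is a contradiction. Every factor thus has rank one and multiplicity one, so it is a round circle in a plane.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
The left side of \eqref{eq:stationary} is an analytic function on the normal bundle, which is a connected manifold of dimension $d$. It does not vanish identically, since the proof of Theorem~\ref{thm:ext} derived (c) from \eqref{eq:stationary} alone. Its zero set is therefore null, and so is the image of that set under $(p,\xi)\mapsto p+\xi$. This image contains every $\mu$ with $\pr(\mu)\in\ME(\mu,\Sigma)$.

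The field $b$ is analytic on the connected set $\Omega$, and it is not identically zero by Theorem~\ref{thm:small}. So $b(\mu)\ne0$ for almost every $\mu$. For such $\mu$, put $p=\pr(\mu)$. The function
\[
\sigma\longmapsto\E\log_p\pr(\mu+\sigma\eps)
\]
is analytic on $(0,\infty)$, because it is the integral of a bounded function against a Gaussian density. By Lemma~\ref{lem:expansion} it is nonzero for all small $\sigma>0$. Its zeros thus have no accumulation point in $[0,\infty)$, and \eqref{eq:karcher} completes the proof.
\end{proof}

\end{document}
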